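# A potential function proof of the bounds for the L-shape search method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the bounds of Boland, Charkhgard and Savelsbergh on the number of single-objective integer programs solved by their L-shape search method. For a bounded triobjective integer program with $n\ge1$ nondominated points, one inequality about a single step of the method yields the upper bound $n^2+2$, which implies their bound $(n-1)^2+3n$. Their lower bound $2n+1$ is proved whenever the lower corner of the initial rectangle is not the projection of a nondominated point. Without this proviso that bound is false, and the best possible lower bound is $2n$.

**Mathematics Subject Classification** 90C29 · 90C10

## 1 Introduction

A criterion space search method computes the nondominated frontier of a triobjective integer program (TOIP) by solving a sequence of single-objective integer programs (IPs). The length of this sequence is a basic measure of its efficiency. Boland et al. [1] introduced the L-shape search method (LSM). Their Theorem 14 states that, for a frontier of $n$ points, LSM solves between $2n+1$ and $(n-1)^2+3n$ IPs.

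The difficulty is that LSM may find the same point many times. Our main contribution is a proof that does not keep track of these repetitions. Each shape awaiting exploration receives a weight, and every search lowers the total weight by at least the number of IPs it solves. The proof has two further benefits:

- it does not require repeated points to be recognized, so it covers LSM both with and without the enhancements in [1]; and
- it gives the smaller upper bound $n^2+2$, which LSM without enhancements attains for every $n\ge2$.

The lower bound in [1] needs a small correction. It can fail, by one, if a nondominated point projects onto the lower corner of the initial rectangle. We prove it in all other cases.

In Sect. 2, we fix notation. In Sect. 3, we discuss earlier bounds and the original proof. In Sect. 4, we state LSM and prove the theorem. In Sect. 5, we treat the enhancements. In Sect. 6, we give two extremal examples, and in Sect. 7, we conclude.

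## 2 Preliminaries

Consider the TOIP
$$\min_{x\in\mathcal X}\ z(x)=(z_1(x),z_2(x),z_3(x)),$$
where $\mathcal X$ is a nonempty bounded set of integer points, and let $\mathcal Y=z(\mathcal X)$. Inequalities between vectors, strict or not, hold componentwise. A point $y\in\mathcal Y$ is *nondominated* if no other $y'\in\mathcal Y$ satisfies $y'\le y$. The nondominated points form the set $\mathcal Y_N$, and $n=|\mathcal Y_N|\ge1$. As in [1], we are given $z^B$ and $z^T$ with $z^B\le y\le z^T$ for all $y\in\mathcal Y_N$. The work of computing these two points is not counted.

The *projection* of $y\in\mathbb R^3$ is $\bar y=(y_1,y_2)$. For $u,v\in\mathbb R^2$, we write $u\wedge v$ and $u\vee v$ for the componentwise minimum and maximum, and we put
$$Q(u)=\{v\in\mathbb R^2:v\ge u\},\qquad H(u)=\{v\in\mathbb R^2:v<u\}.$$
In [1], strict inequalities are modeled by subtracting a sufficiently small $\epsilon>0$, which is valid because $\mathcal Y$ is finite. We write them directly.

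**Definition 1** A *task* is a pair $(a,D)$ consisting of a *corner* $a\in\mathbb R^2$ and a *region* $D\subseteq\mathbb R^2$. It is either a *rectangle*, with $D=H(b)$, or an *L-shape* with *elbow* $c$, with $D=H(b)\setminus Q(c)$ and $a\le c<b$. The *shape* of the task is $S=D\cap Q(a)$.

A task is *searched* by the two-stage operation used in [1, 4]. The first IP minimizes $z_3(x)$ over all $x\in\mathcal X$ with $\overline{z(x)}\in D$. If it is infeasible, the search *fails*. Otherwise, let $x^*$ be its solution. The second IP minimizes $z_1(x)+z_2(x)+z_3(x)$ over all $x\in\mathcal X$ with $z(x)\le z(x^*)$, and the search *returns* the image $y$ of its solution. Thus a failed search costs one IP and a successful search costs two.

**Observation 2** *A returned point $y$ is nondominated, satisfies $\bar y\in D$, and has the least third coordinate among the points of $\mathcal Y$ that project into $D$.*

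*Proof* A point dominating $y$ would give a better solution of the second IP. The other claims hold because $y\le z(x^*)$ and $D$ is closed under decreasing coordinates. □

The search ignores the corner, so $\bar y$ may lie outside $S$. This is why points can be found repeatedly.

## 3 Review of existing bounds

### 3.1 Other methods

For three objectives, the method of Laumanns et al. [5] solves at most $(n+1)^2$ scalarized subproblems. Dächert and Klamroth [3] obtained a linear bound, namely $3n-2$ subproblems when $n\ge3$ and bounds on the objectives are given. The quadrant shrinking method [2] solves at most $3n+1$ IPs. These results concern other algorithms and do not bound the work done by LSM.

### 3.2 The original proof

The only earlier proof for LSM that we know of is the one in [1]. It is brief, but it relies on four facts about the run as a whole:

1. at most $n$ rectangles are explored, although points are found repeatedly;
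2. no point is found twice during the exploration of one rectangle;
3. the first point found is never found again; and
4. a repeated point is recognized after one IP.

The first three are used without detailed justification, and the fourth depends on an enhancement described after the theorem. That every nondominated point is found rests on parallel propositions and case analyses for rectangles and for L-shapes.

We replace all four facts by Proposition 4 and treat the two kinds of task together. Paying for operations by a decrease in weight is the standard potential method of amortized analysis (see Tarjan [6]). Observations 2 and 3 express the design of LSM, and the dominance argument in the proof of Theorem 5 is that of [1, Propositions 8 and 12]. What is new is the weight and its use. No result of [1] is assumed.

## 4 Analysis of the L-shape search method

### 4.1 Description of the method

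The following is Algorithms 1 and 2 of [1] in our notation. LSM starts with the rectangle $(\overline{z^B},H(b^0))$. Here $b^0$ is slightly larger than $\overline{z^T}$, so that $\bar y<b^0$ is equivalent to $\bar y\le\overline{z^T}$ for $y\in\mathcal Y$.

In each step, LSM searches a pending task $(a,D)$ and replaces it by its *successors*. A failed search leaves no successor. If the search returns $y$, then $y$ is recorded and, with $p=\bar y$, one of four rules applies.

- **R1.** If $p\le a$, there is no successor.
- **R2.** If $p_i<a_i$ and $p_j>a_j$, where $\{i,j\}=\{1,2\}$, the successor is $(a,\{v\in D:v_j<p_j\})$. (An L-shape becomes a rectangle if $p_j\le c_j$.)
- **R3.** If $p\ge a$ and $p\ne a$, and either the task is a rectangle or $p\le c$, the successor is the L-shape $(a,H(b)\setminus Q(p))$.
- **R4.** Otherwise $p\ge a$, and the task is an L-shape whose elbow $c$ is incomparable with $p$. The successors are the L-shape $(a,H(b)\setminus Q(p\wedge c))$ and the rectangle $(p\wedge c,H(p\vee c))$.

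LSM continues with the successor that has corner $a$, if there is one, and otherwise with a pending rectangle of largest area. It stops when no task is pending. Our analysis allows any order of the tasks and any choice among optimal IP solutions.

**Observation 3** *After a successful search, the regions of the successors lie in $D\setminus Q(p)$, and their shapes partition $S\setminus Q(p)$.*

*Proof* In R1, $S\subseteq Q(p)$. In R2, the new region misses $Q(p)$, and a point $v\ge a$ lies in $Q(p)$ exactly when $v_j\ge p_j$. In R3, the new region is $D\setminus Q(p)$.

In R4, both new regions lie in $H(b)$ and miss $Q(c)\cup Q(p)$. By symmetry, assume $c_1<p_1$ and $p_2<c_2$. The first shape is $S\setminus Q(p\wedge c)$. The rest of $S\setminus Q(p)$ is $[c_1,p_1)\times[p_2,c_2)$, which is the second shape. □

### 4.2 Counting the IPs

For a task with region $D$ and shape $S$, let
$$s=1+|\{y\in\mathcal Y_N:\bar y\in S\}|,\qquad k=|\{y\in\mathcal Y_N:\bar y\in D\setminus S\}|.$$
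The *weight* of the task is
$$w=s(s+2k)=(s+k)^2-k^2 .$$

**Proposition 4** *Each search lowers the total weight of the pending tasks by at least the number of IPs it solves.*

*Proof* A failed search removes a task of weight at least 1. Suppose, then, that the search returns $y$, which is counted by $s$ or by $k$. If there is no successor, a weight of at least 3 is removed. If there is one successor, it has the same corner and a smaller region that excludes $\bar y$. So neither $s$ nor $k$ increases and one of them decreases, which lowers $w$ by at least 2.

In R4, mark the new L-shape with one prime and the new rectangle with two. By Observation 3,
$$s'+s''\le s,\qquad k'\le k,\qquad k''\le k+s'-1 .$$
The first inequality holds because $S'$, $S''$ and $\{\bar y\}$ are disjoint subsets of $S$. The second holds because the L-shape keeps its corner. The third holds because a point of $D''\setminus S''$ lies in $D\setminus S$ or in $S'$. Hence
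$$
\begin{aligned}
w'+w''&\le s'(s'+2k)+s''(s''+2k+2s'-2)\\
&=(s'+s'')(s'+s''+2k)-2s''\ \le\ w-2. \qquad\square
\end{aligned}
$$

**Theorem 5** *On a bounded TOIP with $n\ge1$ nondominated points, LSM generates $\mathcal Y_N$, and the number $T$ of IPs it solves satisfies*
$$2n\le T\le n^2+2\le (n-1)^2+3n .$$
*If $\overline{z^B}$ is not the projection of a nondominated point, then $T\ge 2n+1$.*

*Proof* The first search costs two IPs and leaves at most one task. Its region excludes the projection of the point just found, so $s+k\le n$ and $w\le n^2$. By Proposition 4, LSM terminates and $T\le n^2+2$. This is at most $n^2+n+1=(n-1)^2+3n$.

Now let $v$ be any point of the initial shape. By Observation 3, $v$ passes from the shape of a task to the shape of a successor until it reaches a task whose search either fails or returns a point $y$ with $\bar y\le v$.

Take $v=\overline{y'}$ with $y'\in\mathcal Y_N$. Then that search cannot fail, and $y_3\le y'_3$ by Observation 2. Thus $y\le y'$, and so $y=y'$. Hence every nondominated point is returned, which takes at least $2n$ IPs.

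Finally, take $v=\overline{z^B}$. Then $\bar y\le v$ would force $\bar y=\overline{z^B}$. If no nondominated point has this projection, the search fails, which costs one further IP. □

The proviso is automatic unless one feasible solution minimizes both $z_1$ and $z_2$, and it can always be secured by lowering $z^B$. If $\mathcal X$ is empty, LSM solves one IP, in agreement with both bounds of [1] for $n=0$.

## 5 Enhancements

The enhancements in [1, Sect. 5] omit IPs in two situations. In the first, a point found earlier is seen to be a valid answer to the current search. In the second, failure is inferred from an earlier failure.

An enhanced run is therefore a run of the method in Sect. 4.1 with some IPs omitted, so the upper bound persists. Nothing is omitted when a point is returned for the first time, or at the first failure, so the lower bounds persist as well. Thus Theorem 5 also holds for LSM with enhancements.

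With the accounting used in the original proof, we obtain more.

**Corollary 6** *If every search that returns a previously found point solves at most one IP, then $T\le(n+1)(n+2)/2$.*

*Proof* Suppose that $g$ searches succeed and $f$ fail. Theorem 5 gives $2g+f\le n^2+2$. The sum of $s$ over the pending tasks is at most $n$ after the first search. It never increases, by the proof of Proposition 4, and it decreases at each failure. Hence $f\le n$, and
$$T\le n+g+f\le n+\tfrac12(n^2+2+n)=\tfrac12(n+1)(n+2). \qquad\square$$

## 6 Two examples

In both examples, $z^B$ is obtained by minimizing each objective over the LP relaxation, as in [1].

*The upper bounds are attained.* Let $n\ge2$, and let
$$y^0=(0,n,0),\qquad y^i=(n-i,\,n-i,\,i)\quad(1\le i\le n-1).$$
Take $\mathcal X=\{x\in\{0,1\}^n:\sum_{i=0}^{n-1}x_i=1\}$ and $z(x)=\sum_i x_iy^i$. All $n$ points are nondominated, and $\overline{z^B}=(0,1)$.

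The first search returns $y^0$ and creates an L-shape with elbow $(0,n)$. The next searches return $y^1,\dots,y^{n-1}$, each under R4, and then a search fails. This takes $2n+1$ IPs.

The rectangle created by $y^i$ has corner $(0,n-i)$ and region $H((n-i,n-i+1))$. Its exploration returns $y^{i+1},\dots,y^{n-1}$, each under R2, and then fails. Without enhancements, therefore,
$$T=2n+1+\sum_{i=1}^{n-1}\bigl(2(n-1-i)+1\bigr)=n^2+2 .$$
There are $n$ failures, so the bound of Corollary 6 is attained if each repetition costs exactly one IP and no other IP is omitted.

*The proviso cannot be dropped.* Let $n\ge1$, $\mathcal X=\{x\in\mathbb Z:0\le x\le n-1\}$ and $z(x)=(x,x,-x)$. All $n$ points are nondominated, and $\overline{z^B}=(0,0)$. LSM returns the images of $x=n-1,\dots,1$ under R3, and then the image of $x=0$ under R1. No search fails, so $T=2n$.

## 7 Conclusion

The upper bound for LSM follows from one property of a single step: a search lowers the total of the weights $s(s+2k)$ by at least its cost. The same argument shows that the exact worst case without enhancements is $n^2+2$ for $n\ge2$. We have not determined the worst case when all the enhancements of [1] are used, since they can avoid many of the repeated searches in our first example.
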